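# When the Tightened $L_0$-Relaxation Is Exact: Pair Cuts, Label Noise and a Penalty Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Goldberg and Eckstein strengthened the soft margin linear program for weighted voting with one cutting plane for each pair of oppositely labeled observations. We ask what these cuts do to a random sample with noisy labels. For $M$ observations of $N\ge2$ continuous attributes, the answer changes when the sparsity penalty reaches order $M^{1-1/N}$. Below this order the cuts have no asymptotic effect. Above it, and up to order $M$, the linear program has with high probability no integrality gap at all, provided the Bayes rule is a generic vote of stumps or monomials and the noise rate is bounded away from $1/2$. Every optimal solution then disagrees with the Bayes rule on a set of probability $O(\log M/M)$. For general base classes of finite VC dimension we determine the limit of the objective and show that its minimizers are invariant under random label flips. The tightened relaxation is thus a convex booster that tolerates the noise known to defeat convex potential boosters. The proofs connect the cuts to spanning trees with low crossing number.

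## 1 Introduction

Suppose we are given observations $A_1,\dots,A_M$ in a space $X$, with labels $y_i\in\{-1,1\}$ that divide their indices into classes $\Omega^+$ and $\Omega^-$. From base classifiers $h_u:X\to\{-1,0,1\}$, $u\in\mathcal U$, we wish to form a *vote*

$$g_\lambda(x)=\sum_u\lambda_uh_u(x),\qquad \lambda\ge0,\quad \sum_u\lambda_u=1,$$

that is short and attains a prescribed margin $\rho\in(0,1)$ on most observations. Each base classifier has an *order* $q_u$, such as the number of literals in a monomial, and using it costs $Cq_u$ for a penalty $C>0$. The $L_0$-RBoost algorithm of Goldberg and Eckstein [9, 10], run with these costs, solves

$$
\begin{aligned}
\min\quad&\sum_{i=1}^M\xi_i+C\sum_uq_u\mu_u&&&&\text{(1a)}\\
\text{s.t.}\quad&y_ig_\lambda(A_i)+(1+\rho)\xi_i\ge\rho&&i=1,\dots,M&&\text{(1b)}\\
&\textstyle\sum_u\lambda_u=1,\quad 0\le\lambda\le\mu,\quad\xi\ge0&&&&\text{(1c)}\\
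&\xi_i+\xi_{i'}+\sum_{u:\,h_u(A_i)>h_u(A_{i'})}\mu_u\ge1&&(i,i')\in\Omega^+\times\Omega^-.&&\text{(1d)}
\end{aligned}
$$

Let $z_R$ be the optimal value of (1), and let $z$ be the optimal value when $\xi$ and $\mu$ must be binary. The integer problem minimizes the number of margin errors plus an $L_0$ penalty. The *pair cuts* (1d) are valid for it, since $\xi_i=\xi_{i'}=0$ forces $g_\lambda(A_i)>g_\lambda(A_{i'})$.

For $\pm1$-valued classifiers, (1d) is the cut of [9]. For classifiers that may abstain, [9] gives each pair two smaller index sets, and we use their union. This is needed for validity: for a monomial $m$, the vote $\frac13-\frac23m$ violates one of the two separate inequalities.

Without the cuts, (1) is a soft margin program of the LP-Boost type [7], with loss

$$\varphi(t)=(\rho-t)_+/(1+\rho).$$

The guarantees known for the cuts concern the worst case. Goldberg and Eckstein [11] show that they reduce a potentially exponential integrality gap to one linear in $M$, for penalties that are not too small, and that the integer problem is hard to approximate. This leaves open what the cuts do statistically. Do they change what is learned from a large noisy sample, and can they close the gap there?

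For stumps and monomials on $[0,1]^N$, and data with a density bounded above and below, both answers depend on whether $C$ is above or below order $M^{1-1/N}$.

- Our main result, Theorem 5.1, is that $z_R=z$ with high probability when $C$ lies between suitable multiples of $M^{1-1/N}$ and $M$. The Bayes rule must be a generic vote, but its length may grow as a small power of $M$, and the flip probability may be any function of $x$ bounded away from $1/2$. Every optimal vote is then wrong on a set of probability $O(\log M/M)$ for a fixed target. Even without noise, locating a single threshold incurs error of order $1/M$.
- When $C=o(M^{1-1/N})$, the objective of (1) has the same limit as if the cuts were absent (Theorem 4.3). With noisy labels, $z-z_R$ is then of order $M$, and the optimal votes can converge to a constant (Section 5.3).

The removal of noise extends to every base class of finite VC dimension, with no density assumption. For large penalties, (1) behaves as a soft margin program that has been given the Bayes labels in place of the observed ones (Theorems 4.1 and 4.2).

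## 2 Earlier work on convex boosting with noisy labels

Long and Servedio [16] showed that random label flips of any positive rate can defeat every booster that minimizes a convex potential, even when the clean data have a margin. Diakonikolas, Gouleakis and Tzamos [8] give a related obstruction for *Massart noise*, in which the flip probability varies with $x$ but stays bounded away from $1/2$. These results concern sums of losses of individual observations. The cuts couple the observations, so (1) is convex without being such a sum.

Several other remedies are known. Kalai and Servedio [15] and Mansour, Nock and Williamson [18] replace votes by other models. Pfetsch and Pokutta [21] solve an integer program with constraints of the form (1b). Van Rooyen, Menon and Williamson [23] use a linear loss, which is invariant under symmetric noise but need not separate separable data. Mazuelas and Álvarez [20] give a minimax booster that is robust to uniform symmetric noise, with an additional error term for nonuniform noise.

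Among relaxations of integer programs, Cepeda, Gómez and Han [5] strengthen the 0/1 loss formulation with conic constraints and observe robustness experimentally. Pilanci, Wainwright and El Ghaoui [22] prove exactness on random data for a relaxation of sparse regression, where the loss is already convex. We know of no earlier exactness theorem for a polynomial-size relaxation of 0/1 loss minimization over votes with a constant fraction of flipped labels.

Covering oppositely labeled pairs is itself an established learning technique. Bshouty, Goldman, Mathias, Suri and Tamaki [4] use it to learn geometric concepts in fixed dimension, also under random classification noise. Alon, Gonen, Hazan and Moran [1] base a boosting algorithm on it. Both output general Boolean combinations of the chosen classifiers.

Our reading of the cuts as a Lipschitz condition follows von Luxburg and Bousquet [17] and Gottlieb, Kontorovich and Krauthgamer [12]. Their metric is given, whereas in (1) it is a decision variable. To control all these metrics at once we use the spanning trees of Chazelle and Welzl [6]. The dual of (1) suggests this tool: the multipliers of the cuts form a fractional matching, and each base classifier limits the weight of the pairs that it separates. Har-Peled [13] uses linear programs with such constraints to construct trees with low crossing number.

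## 3 The tightened relaxation on a random sample

### 3.1 Problem formulation

The pairs $(A_i,y_i)$ are independent copies of $(x,y)$. Let $y^*(x)$ be the Bayes rule, and put

$$\eta(x)=\Pr[y\ne y^*(x)\mid x],\qquad R^*=\mathbb E\,\eta(x),\qquad f^*=\frac{1+y^*}2,$$

$$b_i=\frac{1+y_i}2,\qquad s_i=y_iy^*(A_i),\qquad F=|\{i:s_i=-1\}|.$$

For any $f:X\to[0,1]$,

$$\sum_i|f(A_i)-b_i|=F+\sum_is_i\,|f(A_i)-f^*(A_i)|.\tag{2}$$

The base class is closed under negation and contains the constants $\pm1$, which have order zero. All other orders are integers between $1$ and $K$. We write $|\mu|=\sum_uq_u\mu_u$. The class may be infinite, but $\lambda$ and $\mu$ have finite support. Only finitely many distinct columns occur on a sample, so optima exist. We make the usual measurability assumptions.

We assume that the class has *dual exponent* $d>1$, meaning that any $m$ base classifiers take $O(m^d)$ joint values on $X$. Such a $d$ exists exactly when the level sets of the classifiers have finite VC dimension [2]. We use three known consequences.

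**(A)** Any $n$ points can be arranged in a cycle along which every base classifier changes value $O(n^{1-1/d})$ times. One obtains the cycle by traversing the spanning tree of [6], with the bound sharpened by [14]; see [19, Chapter 5].

**(B)** There are $M^{O(1)}$ distinct columns on $M$ points, by Sauer's lemma.

**(C)** If $\psi(x,y,t)$ is bounded and uniformly Lipschitz in $t\in[-1,1]$, then the sample mean of $\psi(x,y,g_\lambda(x))$ converges to its expectation in probability, uniformly in $\lambda$. This follows from the Rademacher bounds for convex hulls and Lipschitz compositions [3].

Our main examples have $X=[0,1]^N$, with $N\ge2$. A *literal* is a function $\mathbf I(x_j>t)$ or $\mathbf I(x_j\le t)$, with $0<t<1$, and its hyperplane is $\{x_j=t\}$. We call the base class a *threshold class* if:

- each $h_u$ is a nondecreasing function of $q_u$ literals;
- moving the thresholds of these literals gives another member of the same order;
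- for every literal, some member of order one is a strictly increasing function of it.

The stumps $2l-1$, with $l$ a literal, form such a class together with the constants. So do the signed monomials $\pm l_1\cdots l_q$, $q\le K$, used in [9], since a negated monomial is nondecreasing in the complementary literals. Threshold classes have dual exponent $N$, as does the family of literals.

### 3.2 The cuts as a Lipschitz condition

Put $d_\mu(x,x')=\sum_u\mu_u\mathbf I(h_u(x)>h_u(x'))$. This function satisfies the triangle inequality. Call $f:X\to[0,1]$ *$\mu$-Lipschitz* if $f(x)-f(x')\le d_\mu(x,x')$ for all $x,x'$.

**Lemma 3.1.** *Nonnegative $\xi$ and $\mu$ satisfy* (1d) *if and only if some $\mu$-Lipschitz $f$ has $|f(A_i)-b_i|\le\xi_i$ for all $i$.*

*Proof.* Given $f$, we have $1-\xi_i-\xi_{i'}\le f(A_i)-f(A_{i'})\le d_\mu(A_i,A_{i'})$. Conversely, let $f(x)$ be the largest of $0$ and the numbers $1-\xi_i-d_\mu(A_i,x)$, $i\in\Omega^+$. It is $\mu$-Lipschitz by the triangle inequality. We have $f(A_i)\ge1-\xi_i$ on $\Omega^+$ by definition, and $f(A_{i'})\le\xi_{i'}$ on $\Omega^-$ by (1d). □

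We can incorporate (1b) by clipping. Since $\varphi(t)+\varphi(-t)\le1$ for $|t|\le1$, the interval

$$[\varphi(-g_\lambda(x)),\ 1-\varphi(g_\lambda(x))]$$

is nonempty. Let $f_\lambda(x)$ be its point nearest to $f(x)$. Then

$$|f_\lambda-f^*|\ge\varphi(y^*g_\lambda),\quad\text{with equality wherever } f=f^*.\tag{3}$$

**Lemma 3.2.** *(a) If $(\xi,\mu,\lambda)$ is feasible for* (1) *and $f$ is as in Lemma 3.1, then $f_\lambda$ is $2\mu$-Lipschitz and $|f_\lambda(A_i)-b_i|\le\xi_i$.*

*(b) If $g_\lambda$ is a vote, $\mu\ge2\lambda$, and $f$ is $\mu$-Lipschitz, then $\xi_i=|f_\lambda(A_i)-b_i|$ makes $(\xi,\mu,\lambda)$ feasible.*

*Proof.* The endpoints of the interval are nondecreasing $1$-Lipschitz functions of $g_\lambda$, and $g_\lambda(x)-g_\lambda(x')\le2d_\lambda(x,x')$. They are therefore $2\lambda$-Lipschitz. Maxima and minima preserve the Lipschitz condition. Finally,

$$\varphi(y_ig_\lambda(A_i))\le|f_\lambda(A_i)-b_i|\le\max\{\varphi(y_ig_\lambda(A_i)),\,|f(A_i)-b_i|\}.$$

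Both claims follow, using Lemma 3.1 for (b). □

### 3.3 How much noise a Lipschitz function can fit

The next lemma bounds the noise that one unit of $\mu$ can fit. When $C$ exceeds this amount, fitting noise does not pay.

**Lemma 3.3.** *Let $0<\gamma\le1$ and $L=\lceil10\gamma^{-2}\log M\rceil$. Fix points $x_1,\dots,x_n$, where $L\le n\le M$. Let $\zeta_1,\dots,\zeta_n$ be independent and centered, each with values in an interval of length $2$. There is a number*

$$\Lambda(n)=O\big(\gamma^{-1}n^{1-1/d}+\gamma^{-3}\log^2M\big)$$

*such that, with probability at least $1-2M^{-3}$,*

$$\sum_i\zeta_ie_i\le\gamma\sum_ie_i+\Lambda(n)\sum_u\nu_u$$

*simultaneously for all $e,\nu\ge0$ satisfying $|e_i-e_j|\le\sum_u\nu_u\mathbf I(h_u(x_i)\ne h_u(x_j))$ for all $i,j$.*

*Proof.* Number the points along the cycle of (A). By Hoeffding's inequality and a union bound over at most $M^2$ arcs, with probability at least $1-M^{-3}$ every arc of at least $L$ points has $\sum(\zeta_i-\gamma)\le0$. This includes the whole cycle.

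Let $Q_j\ge0$ be the largest value of $\sum(\zeta_i-\gamma)$ over arcs of fewer than $L$ points ending at $j$, the empty arc included. A level set $\{i:e_i>t\}$ is either the whole cycle or a disjoint union of arcs, each ending at some $j$ with $e_j>t\ge e_{j+1}$. On the event above, integration over $t\ge0$ gives

$$\sum_i(\zeta_i-\gamma)e_i\le\sum_jQ_j(e_j-e_{j+1})_+\le\sum_u\nu_u\sum_{j\in J_u}Q_j,$$

where $J_u=\{j:h_u(x_j)\ne h_u(x_{j+1})\}$ has size $O(n^{1-1/d})$.

It remains to bound the inner sums. Hoeffding's lemma gives $\mathbb E\exp(2\gamma(\zeta_i-\gamma))\le1$. By the maximal inequality for nonnegative supermartingales, $\Pr[Q_j\ge t]\le\exp(-2\gamma t)$, and hence $\mathbb E\exp(\gamma Q_j)\le2$.

Color the positions with $2L$ colors so that positions of equal color have cyclic distance at least $L$. Within a color the $Q_j$ are independent. Hölder's inequality now gives

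$$\mathbb E\exp\Big(\frac\gamma{2L}\sum_{j\in J_u}Q_j\Big)\le2^{|J_u|/(2L)}.$$

Thus $\gamma\sum_{j\in J_u}Q_j\le|J_u|\log2+2Lt$, except with probability $\exp(-t)$. By (B), taking $t$ to be a large multiple of $\log M$ covers all the sets $J_u$ with failure probability at most $M^{-3}$. □

When applying the lemma, we may omit from $\nu$ any classifier that is constant on the given points.

## 4 The limiting objective

Let $M\Phi(\lambda)$ be the optimal value of (1) with $\lambda$ held fixed. Then $\Phi$ is the convex function of the vote that $L_0$-RBoost minimizes. In this section the distribution, the base class and $\rho$ are fixed.

### 4.1 Large penalties

**Theorem 4.1.** *Suppose that $y^*$ is measurable with respect to the $\sigma$-algebra generated by the base classifiers. If $C/M^{1-1/d}\to\infty$ and $C/M\to0$, then in probability, uniformly in $\lambda$,*

$$\Phi(\lambda)\longrightarrow R^*+\mathbb E\big[(1-2\eta(x))\,\varphi(y^*(x)g_\lambda(x))\big].\tag{4}$$

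*Proof.* Put $\zeta_i=y_i-\mathbb E[y_i\mid A_i]$ and $\eta_i=\eta(A_i)$. For $t\in[0,1]$ we have $|t-b_i|=b_i-y_it$, and so

$$|t-b_i|=\eta_i+(1-2\eta_i)|t-f^*(A_i)|+\zeta_i/2-\zeta_it.\tag{5}$$

Fix $\gamma\in(0,1]$. Conditionally on the observations, apply Lemma 3.3 to $\zeta$ and to $-\zeta$. For large $M$ we have $C\ge2\Lambda(M)$. Set

$$S(\lambda)=\sum_i\big[\eta_i+(1-2\eta_i)\varphi(y^*(A_i)g_\lambda(A_i))+\zeta_i/2\big].$$

By (C), $S(\lambda)/M$ converges uniformly to the right side of (4).

For any feasible solution, Lemma 3.2(a), (3) and (5) give

$$\sum_i\xi_i+C|\mu|\ge S(\lambda)-\gamma M+(C-2\Lambda(M))|\mu|\ge S(\lambda)-\gamma M.$$

For the reverse bound, choose a $\{0,1\}$-valued function $f$ of finitely many base classifiers with $\Pr[f\ne f^*]<\gamma$. Let $\Gamma$ consist of these classifiers and their negations. Then $f$ is $\mathbf 1_\Gamma$-Lipschitz, so Lemma 3.2(b) applies with $\mu=\mathbf 1_\Gamma+2\lambda$. Using (5) and the equality case of (3), we obtain

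$$M\Phi(\lambda)\le S(\lambda)+|\{i:f(A_i)\ne f^*(A_i)\}|+\gamma M+(\Lambda(M)+KC)(|\Gamma|+2).$$

With probability tending to one, this is at most $S(\lambda)+3\gamma M$. Since $\gamma$ is arbitrary, the claim follows. □

The measurability hypothesis always holds for a threshold class. Flipping each label independently with probability $\theta<1/2$ preserves $y^*$ and multiplies $1-2\eta$ by $1-2\theta$. It therefore leaves the minimizers of (4) unchanged, whether or not the clean data are separable.

If some vote represents $y^*$ with margin $\rho$, the theorem also gives Bayes consistency, because the excess risk of $g_\lambda$ is at most $1+1/\rho$ times the expectation in (4). Under Massart noise there is a finite-sample version.

**Theorem 4.2.** *Suppose that $\eta\le1/2-\gamma$, and that a vote $g_{\lambda^*}$ of total order $k$ has $y^*g_{\lambda^*}\ge\rho$. Let $L$ and $\Lambda$ be as in Lemma 3.3. If $M\ge L$ and $C\ge4\Lambda(M)$, then with probability at least $1-2M^{-3}$ every optimal solution of* (1) *satisfies*

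$$\sum_i\varphi(y^*(A_i)g_\lambda(A_i))\le\frac{2kC}\gamma,\qquad|\mu|\le3k.$$

*Proof.* The vote $g_{\lambda^*}$ gives $z_R\le F+kC$. For an optimal solution put $e_i=|f_\lambda(A_i)-f^*(A_i)|$, with $f_\lambda$ from Lemma 3.2(a). Apply Lemma 3.3 with $\zeta_i=\mathbb E[s_i\mid A_i]-s_i$ and $\nu_u=2\mu_u+\mathbf I(\lambda^*_u>0)$. Since $\mathbb E[s_i\mid A_i]\ge2\gamma$, equation (2) gives

$$z_R\ge F+\gamma\sum_ie_i-\Lambda(M)(2|\mu|+k)+C|\mu|.$$

Hence $\gamma\sum_ie_i+C|\mu|/2\le5kC/4$, and (3) finishes the proof. □

### 4.2 Small penalties

The exponent in Theorem 4.1 cannot be lowered for any threshold class.

**Theorem 4.3.** *Take a threshold class, and suppose that $x$ has density at most $p_1$. For each $\varepsilon>0$ there is $c>0$ such that, if $C\le cM^{1-1/N}$, then with probability tending to one*

$$\sup_\lambda\big|\Phi(\lambda)-\mathbb E\,\varphi(yg_\lambda(x))\big|\le\varepsilon.$$

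*Proof.* The lower bound on $\Phi$ follows from (1b) and (C).

For the upper bound, divide each axis into $G=\lceil(4p_1M/\varepsilon)^{1/N}\rceil$ equal intervals. The expected number of observations that share a grid box with another is at most $p_1M^2/G^N\le\varepsilon M/4$. Moving one observation changes this number by at most two. By the bounded differences inequality, it is at most $\varepsilon M/2$ with probability tending to one.

Give these observations $\xi_i=1$, and the others $\xi_i=\varphi(y_ig_\lambda(A_i))$. Let $\mu$ be $\lambda$ plus one unit on an increasing classifier of order one for each grid literal. All cuts hold. The penalty is at most $C(K+2NG)$, which is below $\varepsilon M/4$ for small $c$. Now apply (C). □

## 5 Exactness for stump and monomial base classifiers

### 5.1 Statement of the result

Fix a threshold class. Suppose that $y^*=\operatorname{sgn}g^*$ for a vote $g^*$ with $|g^*|\ge\rho$ everywhere. List the literals of its base classifiers, with multiplicity, as $l_1,\dots,l_k$, where $k\ge1$. Their hyperplanes, the *target hyperplanes*, cut the cube into boxes that we call *cells*. Let $\beta\le1/2$ be the shortest side of a cell.

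We call $g^*$ *generic* if the $k$ hyperplanes are distinct and each separates two adjacent cells on which $y^*$ differs. For example, a union of boxes is the positive set of a generic vote of monomials if its thresholds are distinct and each of them affects the union. For a generic vote, $k\le N/\beta$. Moreover, wherever $y^*$ changes across the hyperplane of $l_v$, its positive side is the side $l_v=1$.

Let $\delta(x)$ be the distance from $x$ to the nearest target hyperplane.

**Theorem 5.1.** *Let $N\ge2$, $\gamma>0$ and $0<p_0\le p_1$. There is $B=B(N,\gamma,p_0,p_1)$ with the following property. Suppose that $g^*$ is generic, that $\eta\le1/2-\gamma$, that $x$ has a density between $p_0$ and $p_1$, and that*

$$\beta^{-B}M^{1-1/N}\le C\le\beta^BM.\tag{6}$$

*Then there is $r_0\le\beta^{-B}(\log M)/M$ such that the following hold with probability at least $1-M^{-1/2}$.*

*(a) $z_R=z$.*

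*(b) Every optimal solution of* (1) *has $y^*(x)g_\lambda(x)\ge\rho$ whenever $\delta(x)>r_0$, and $\xi_i=\mathbf I(y_i\ne y^*(A_i))$ whenever $\delta(A_i)>r_0$. In particular, $\Pr_x[y^*g_\lambda\le0]\le2kp_1r_0$.*

*(c) Every literal used by an optimal solution is a translate of some $l_v$ by at most $r_0$. Replacing, for each $v$, all the translates used by any one of them gives a vote with exactly $z-kC$ margin errors. For stumps, this vote is an optimal integer solution.*

The constant $B$ does not depend on $\rho$ or $K$. The range (6) allows $\beta$ to shrink, and $k$ to grow, as a small power of $M$. For fixed $K$, the program (1) has polynomial size regardless of $k$. For a fixed target, the choice $C=M^{1-1/(2N)}$ eventually satisfies (6) and requires no knowledge of $k$ or of the noise.

### 5.2 Analysis

The integer optimum will turn out to move each target threshold slightly, to fit the flipped labels next to it. We must show that fractional solutions gain nothing more. We treat observations close to the target hyperplanes separately from the rest.

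We write $a\lesssim a'$ if $a\le\beta^{-B'}a'$, where $B'$ depends only on $N,\gamma,p_0,p_1$. The constant $B$ is chosen last. Since (6) implies $M\ge\beta^{-2BN}$, each of the finitely many positive powers of $M$ used below dominates the hidden factors and any fixed power of $\log M$ that accompanies them.

Put

$$w=M^{-9/10},\qquad w'=M^{-7/10}.$$

An observation is *inner* if $\delta(A_i)\le w$, and *outer* otherwise.

A literal $l$ is *attached* to $v$ if it has the coordinate and direction of $l_v$ and its threshold is within $\beta/4$ of that of $l_v$. We then let $r(l)$ be the distance between the two thresholds. For unattached literals put $r(l)=1$. A literal is *near* if $r(l)\le w'$, and *far* otherwise.

Given a feasible solution, take $f$ from Lemma 3.1. Let $\nu_l$ be the sum of $\mu_u$ over all occurrences of $l$ as an argument of some $h_u$. Then $\sum_l\nu_l=|\mu|$. Since each $h_u$ is nondecreasing in its arguments,

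$$f(x)-f(x')\le\sum_l\nu_l\,\mathbf I(l(x)>l(x')).\tag{7}$$

Write $e=|f-f^*|$ and $e_i=e(A_i)$, and set

$$T=\sum_{i\text{ outer}}e_i,\qquad m_v=\sum_{l\text{ near, attached to }v}\nu_l,\qquad D=\sum_v|m_v-1|+\sum_{l\text{ far}}\nu_l.$$

The proof uses three lemmas. The first collects the properties of the sample that we need, and the other two assume its conclusions.

**Lemma 5.2.** *With probability at least $1-M^{-1/2}$:*

*(i) Every axis-parallel box $R$ in the cube satisfies*

$$\gamma p_0M\operatorname{vol}R-O(\log M)\le\sum_{A_i\in R}s_i\le|\{i:A_i\in R\}|\le2p_1M\operatorname{vol}R+O(\log M).$$

*(ii) No inner observation lies within $2w'$ of two target hyperplanes.*

*(iii) There are numbers $0\le\Lambda_l\lesssim(Mr(l))^{1-1/N}$, equal to zero when $r(l)\le w$, such that every feasible solution satisfies*

$$\sum_{i\text{ outer}}s_ie_i\ge\gamma T-\sum_l\nu_l\Lambda_l.$$

*Proof.* For boxes with corners in $M^{-1}\mathbb Z^N$, part (i) follows from Bernstein's inequality and a union bound, with failure probability at most $M^{-2}$. Any other box differs from one of these within $2N$ grid slabs of width $1/M$, each containing $O(\log M)$ observations.

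Part (ii) fails with probability $\lesssim Mww'=M^{-3/5}$.

For (iii), let $a^*$ be the largest integer with $2^{a^*}w\le\beta/4$. Divide the part of each cell where $\delta>w$ into *shells*

$$\{2^aw<\delta\le2^{a+1}w\}\quad(0\le a<a^*),\qquad\{\delta>2^{a^*}w\}\quad(a=a^*).$$

Shell $a$ contains a box of volume $\gtrsim w$, and it is covered by at most $k$ boxes of volume $\lesssim2^aw$. By the counts in (i), it has $\gtrsim M^{1/10}$ and $\lesssim2^awM$ observations.

Conditionally on the observations, apply Lemma 3.3 in each shell, to the family of literals, with $\zeta_i=\mathbb E[s_i\mid A_i]-s_i$. Its hypothesis on $e$ follows from (7), because $f^*$ is constant on a cell. There are $\lesssim\log M$ shells, so the added failure probability is at most $M^{-2}$.

A literal $l$ is constant on shell $a$ unless $2^aw<r(l)$. Adding the inequalities of the shells therefore gives (iii), with

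$$\Lambda_l\lesssim\sum_{a\ge0:\,2^aw<r(l)}(2^awM)^{1-1/N}\lesssim(Mr(l))^{1-1/N}.\qquad\square$$

**Lemma 5.3.** *Every feasible solution satisfies*

$$\sum_{i\text{ outer}}s_ie_i+C|\mu|\ \ge\ kC+\frac\gamma2T+M^{1/5}D-\sum_{l:\,w<r(l)<2w}\nu_l\Lambda_l.$$

*Proof.* We combine instances of (7) for pairs of observations on opposite sides of the target hyperplanes.

For each $v$, choose a common facet of two cells on its hyperplane across which $y^*$ changes. Divide the middle third of each of the facet's $N-1$ sides into $4k$ equal intervals. For $a=1,\dots,4k$, take the product of the $a$th intervals and extend it to distance $\beta/4$ on both sides of the hyperplane. This gives $4k$ *tubes*. Their projections on each of the other coordinates are disjoint, and they lie at distance at least $\beta/3$ from all other target hyperplanes.

In each tube, on each side of the hyperplane, choose the $P=\lceil C/(\gamma k)\rceil$ outer observations closest to it. They exist by Lemma 5.2(i) and the upper bound in (6). Match the two sides of each tube arbitrarily, writing each pair as $(i,i')$ with $f^*(A_i)=1$. No observation lies in two pairs. By (7),

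$$1\le e_i+e_{i'}+\sum_l\nu_l\,\mathbf I(l(A_i)>l(A_{i'})).\tag{8}$$

Let $\pi_v(l)$ be the fraction of the $4kP$ pairs of $v$ for which $l(A_i)>l(A_{i'})$. Put

$$C_v=C-M^{1/5}\operatorname{sgn}(m_v-1)\in[C/2,\,2C].$$

Add the inequalities (8), giving each pair of $v$ the weight $C_v/(4kP)\le\gamma/2$. Together with Lemma 5.2(iii), this gives

$$\sum_{i\text{ outer}}s_ie_i+C|\mu|\ge\frac\gamma2T+\sum_vC_v+\sum_l\nu_l\sigma_l,\qquad\sigma_l=C-\sum_vC_v\pi_v(l)-\Lambda_l.\tag{9}$$

We now estimate $\sigma_l$. Suppose first that $l$ is unattached. If it has the coordinate of $l_v$, then $\pi_v(l)=0$, because its direction is wrong or its hyperplane misses the tubes. If it has another coordinate, it splits at most one tube of $v$, so $\pi_v(l)\le1/(4k)$. By the lower bound in (6),

$$\sigma_l\ge C/2-\Lambda_l\ge M^{1/5}.$$

Suppose next that $l$ is attached to $v$. It splits no tube of any other target literal, so

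$$\sigma_l=(C-C_v)+\tau_l,\qquad\tau_l=C_v(1-\pi_v(l))-\Lambda_l.$$

Always $\tau_l\ge-\Lambda_l$, and in particular $\tau_l\ge0$ when $r(l)\le w$.

If $r(l)\ge2w$, each tube of $v$ has $\gtrsim Mr(l)$ outer observations between the hyperplanes of $l_v$ and $l$. A pair containing one of them is not separated by $l$. Since we chose the closest observations, $1-\pi_v(l)\gtrsim\min\{1,Mr(l)/C\}$. As $Mr(l)\ge M^{1/10}$ and (6) holds, the term $\Lambda_l$ is dominated, and

$$\tau_l\gtrsim\min\{C,Mr(l)\}.$$

For far literals this is $\gtrsim M^{3/10}$, so again $\sigma_l\ge M^{1/5}$.

Substitute these bounds in (9), and use

$$\sum_v\big[C_v+m_v(C-C_v)\big]=kC+M^{1/5}\sum_v|m_v-1|.\qquad\square$$

We turn to the inner observations. A point within $w$ of the hyperplane of $l_v$ is *pivotal for $v$* if $y^*$ differs between its cell and the adjacent cell across that hyperplane. For a near literal $l$ attached to $v$, define

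$$W(l)=\sum_{i:\,A_i\text{ pivotal for }v}s_i\,\mathbf I(l(A_i)\ne l_v(A_i)).$$

When $r(l)\le w$, this is the change in the number of errors of $g^*$ on replacing $l_v$ by $l$.

**Lemma 5.4.** *Every feasible solution satisfies*

$$\Big|\sum_{i\text{ inner}}s_ie_i-\sum_{l\text{ near}}\nu_lW(l)\Big|\lesssim M^{1/10}(D+T/M).$$

*Proof.* Call a point *deep* if $\delta>w'$. Near literals are constant on the deep part of a cell, so by (7) $f$ varies there by at most $D$. That part contains $\gtrsim M$ observations, all outer, and one of them has $e_i\lesssim T/M$. Hence the supremum $\varepsilon$ of $e$ over all deep points satisfies $\varepsilon\lesssim D+T/M$.

Let $x=A_i$ be within $w$ of the hyperplane of $l_v$. Move it perpendicularly to distance $2w'$ from this hyperplane, obtaining $x^+$ on the side $l_v=1$ and $x^-$ on the other side. Both points are deep by Lemma 5.2(ii). The near literals attached to $v$ equal $0$ at $x^-$ and $1$ at $x^+$. Every other near literal takes the same value at $x^-$, $x$ and $x^+$.

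Put $\theta=\sum\nu_l\,l(x)$, summing over near literals attached to $v$. Four applications of (7) give

$$-D\le f(x)-f(x^-)\le\theta+D,\qquad-D\le f(x^+)-f(x)\le m_v-\theta+D.$$

If $x$ is not pivotal, then $f^*$ agrees at the three points, and the two lower bounds give $e_i\le\varepsilon+D$.

If $x$ is pivotal, then $f(x^-)\le\varepsilon$ and $f(x^+)\ge1-\varepsilon$. The two upper bounds give $|f(x)-\theta|\le\varepsilon+2D$. Also $f^*(x)=l_v(x)$, and therefore

$$\Big|e_i-\sum_{l\text{ near, attached to }v}\nu_l\,\mathbf I(l(x)\ne l_v(x))\Big|\le\varepsilon+3D.$$

Multiply by $s_i$ and sum over the inner observations, of which there are $\lesssim Mw=M^{1/10}$. □

*Proof of Theorem 5.1.* The sum defining $W(l)$ runs over the observations in a union of boxes, one for each facet on the hyperplane of $l_v$ across which $y^*$ changes. There is at least one such facet, and each box has volume at least $\beta^{N-1}\min\{r(l),w\}$. By Lemma 5.2(i), there is $r_0\lesssim(\log M)/M$, with $r_0<w$, such that

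$$W(l)\gtrsim M\min\{r(l),w\}\qquad\text{for all near }l\text{ with }r(l)>r_0.\tag{10}$$

Let $W_v^*$ be the minimum of $W(l)$ over literals attached to $v$ with $r(l)\le w$. Then $W_v^*\le W(l_v)=0$ and $|W_v^*|\lesssim M^{1/10}$.

Replace each $l_v$ in $g^*$ by a minimizer. The thresholds keep their order on each axis, so the new vote takes the same values as $g^*$, all of absolute value at least $\rho$. By Lemma 5.2(ii), no observation is affected by two replacements. The new vote therefore has $F+\sum_vW_v^*$ margin errors, and

$$z\le F+kC+\sum_vW_v^*.\tag{11}$$

For the matching lower bound, put $\widetilde W(l)=W(l)-\Lambda_l$ if $w<r(l)<2w$, and $\widetilde W(l)=W(l)$ for the other near literals. In the first case $\Lambda_l\lesssim(Mw)^{1-1/N}$. So (10) gives $\widetilde W(l)>0$ whenever $r(l)>r_0$. In particular, $\widetilde W(l)\ge W_v^*$ for every near $l$ attached to $v$.

Now combine Lemma 3.1, equation (2), and Lemmas 5.3 and 5.4. The error in Lemma 5.4, and the error $\sum_v|m_v-1||W_v^*|\lesssim M^{1/10}D$, are absorbed by the terms $\gamma T/2$ and $M^{1/5}D$. Every feasible solution thus satisfies

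$$
\begin{aligned}
\sum_i\xi_i+C|\mu|\ \ge\ &F+kC+\sum_vW_v^*+\frac\gamma4T+\frac12M^{1/5}D\\
&+\sum_v\ \sum_{l\text{ near, attached to }v}\nu_l\big(\widetilde W(l)-W_v^*\big).
\end{aligned}\tag{12}
$$

The last three terms are nonnegative. With (11) and $z_R\le z$, this proves (a).

For an optimal solution these three terms vanish, and $\xi_i=|f(A_i)-b_i|$ for every $i$. Hence $T=0$, each $m_v=1$, and every literal with $\nu_l>0$ is attached to some $v$, with $r(l)\le r_0$ and $W(l)=W_v^*$.

It follows that $f$ and $g_\lambda$ are constant on the part of each cell where $\delta>r_0$. Since $T=0$, we have $f=f^*$ there, which gives the claim about $\xi$. By Lemma 5.2(i), this part contains an observation with $s_i=1$. It has $\xi_i=0$, so (1b) gives $y^*g_\lambda\ge\rho$ throughout the part. This proves (b).

After the replacement in (c), the vote takes these same constant values on the cells of the translated hyperplanes. It therefore has $F+\sum_vW_v^*=z-kC$ margin errors. For stumps its total order is $k$, so it attains $z$. □

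### 5.3 Failure below the threshold

For every fixed generic target with noisy labels, the order $M^{1-1/N}$ in (6) is necessary.

**Theorem 5.5.** *Fix a class, margin, target and distribution as in Theorem 5.1, and suppose that $\eta>0$ almost everywhere. There is $c>0$ such that, if $C\le cM^{1-1/N}$, then $z-z_R\ge cM$ with probability tending to one.*

*Proof.* In an integer solution, $\xi_i\ge\min\{1,(1-y_ig_\lambda(A_i)/\rho)_+\}$. This loss is Lipschitz and dominates the 0/1 loss. By (C), $z/M\ge R^*-o(1)$ in probability.

Mix $g^*$ with equal weights on the two constants to obtain a vote $g$ with $y^*g\ge\rho$, with equality on some cell. Its loss $\varphi(yg)$ is zero on unflipped labels and at most one on flipped labels. On flipped labels in that cell, it equals $2\rho/(1+\rho)<1$. Thus $\mathbb E\,\varphi(yg)<R^*$, and Theorem 4.3 finishes the proof. □

The classifier itself can also fail, as in the phenomenon of Long and Servedio [16]. Let $x$ be uniform on the unit square, and let $\eta\in(0,1/2)$ be constant. Let $y^*=1$ exactly when $x_1,x_2>1-a$, where

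$$\alpha=\frac a{1-a}\quad\text{satisfies}\quad0<\alpha<1,\qquad\alpha^2<\frac\eta{1-2\eta}.$$

Use stumps, with $\rho\le1/3$. The average of the two relevant stumps and the constant $-1$ is a generic vote for $y^*$. For $C$ between suitable multiples of $\sqrt M$ and $M$, Theorem 5.1 gives error $O(\log M/M)$.

**Theorem 5.6.** *In this example, if $C=o(\sqrt M)$, the optimal votes of* (1) *converge in $L_1$, in probability, to the constant $-\rho$.*

*Proof.* Put $t=g_\lambda/\rho$. Up to the factor $\rho/(1+\rho)$, the conditional loss at $x$ is

$$\Pr[y=1\mid x]\,(1-t)_++\Pr[y=-1\mid x]\,(1+t)_+.$$

Its subdifferential at $t=-1$ is $[-(1-\eta),-(1-2\eta)]$ where $y^*=1$, and $[-\eta,1-2\eta]$ elsewhere.

Let $\psi$ equal $1$ on $(1-a,1]$ and $-\alpha$ on $[0,1-a]$, so that $\int\psi=0$. For $\theta$ slightly larger than $1-2\eta$, the number $-\theta\psi(x_1)\psi(x_2)$ lies in the interior of the subdifferential on all four cells. As a function of $x$, it is orthogonal to constants and to stumps. Hence there is $c'>0$ such that every vote satisfies

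$$\mathbb E\,\varphi(yg_\lambda)\ge\mathbb E\,\varphi(-\rho y)+c'\,\mathbb E|g_\lambda+\rho|.$$

The constant $-\rho$ is itself a vote, so the claim follows from Theorem 4.3. □

## 6 Discussion

In the integer problem, the penalty only needs to pay for describing a classifier. In the relaxation it must also prevent $\mu$ from buying a grid that separates most observations from one another. For continuous attributes the second requirement is much stronger. The description length penalties proposed in [9] remain bounded for monomials of bounded order. The proof of Theorem 4.3 uses only an upper bound on the costs, so with those penalties, a fixed margin and all thresholds available, the cuts have no effect on the limiting objective. This does not bear on the experiments of [9], which use small binarized data sets.

Our positive results are meant for fixed dimension, since (6) requires a sample size exponential in $N$. Theorem 5.5 shows that the exponent $1-1/N$ belongs to the relaxation and cannot be removed by a better analysis. We do not know whether cuts involving more observations, such as the Chvátal–Gomory strengthenings suggested in [9], can lower it. It is also open whether exactness begins at a sharp constant multiple of $M^{1-1/N}$.
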